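# Tortoise: Tight Bounds for Graph Kernel Tracking on Attributed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walk kernels compare two attributed graphs by counting the walks on which their labels agree. Li, Tong, Xiao and Fan introduced kernel tracking and asked for algorithms that also follow changing attributes. We show that, in the worst case, accurate tracking of this kind is no faster than starting over. For two bounded-degree graphs on $n$ nodes, $B$ bits of the kernel can be recomputed in $\tilde O(n^2B)$ time. We prove that, for $B=n^\beta$ with $0<\beta\le1$, changing a single label requires $n^{2-o(1)}B$ amortized time after any polynomial preprocessing, unless exhaustive search for branching programs can be improved by an exponential factor. The graphs are undirected and unweighted, and their edges never change. Under the same hypothesis, computing the exact kernel takes $n^{4\pm o(1)}$ bit operations. For trackers on weighted directed graphs that only add and multiply, we prove a tight $n^{2-o(1)}$ bound without any hypothesis.

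## 1 Introduction

The nodes of most real graphs carry attributes, such as the type of an atom or the research area of an author. The random walk kernel [8, 22] compares two such graphs without a node correspondence. It sums over the walks of a product graph, whose nodes are the pairs of equally labeled nodes. Even for sparse inputs, this product can have quadratic size.

When the graphs evolve, one would like to avoid paying for the product after every change. Li, Tong, Xiao and Fan [17] formulated this as Graph Kernel Tracking. Their *Cheetah* algorithms update low rank approximations of the two graphs, so their accuracy depends on the discarded spectrum. They left open the case in which the attributes change too.

There is reason for optimism. In a sparse graph, one label change touches only $O(n)$ edges of the product, and a tracker may prepare large tables in advance. Static hardness does not settle the matter either. An entire instance can be loaded with $O(n)$ updates, so a quadratic static bound yields only a linear bound per update.

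We prove that the full quadratic cost is unavoidable. Our reductions, named *Tortoise*, make the kernel count the accepted inputs of a program over a block of about $n^2B$ candidates. A constant number of label changes then moves it to a new block. The difficulty is that the two walkers together remember only $2\log n$ bits, which is too little to name both the block and the candidate. We let them forget, and use convexity to force every counted walk to behave as if they had remembered.

Our contributions are as follows.

1. **Tracking.** Recomputation is optimal, up to $n^{o(1)}$ factors, for every precision $B=n^\beta$ with $0<\beta\le1$ (Theorem 5.2). We also give a quadratic barrier at inverse polynomial error (Theorem 5.4).
2. **Exact Computation.** The static cost is $n^{2\pm o(1)}B$ up to $B=n^2$, and the exact kernel costs $n^{4\pm o(1)}$ (Theorem 5.3).
3. **An Unconditional Bound.** Trackers that only add and multiply need $n^{2-o(1)}$ operations per label change (Theorem 5.5).

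The lower bounds in the first two items are conditional. They do not use the Strong Exponential Time Hypothesis, which was refuted in 2026 (see [26]).

Section 2 states the problem and the hypothesis. Sections 3 and 4 give the reductions for directed and undirected graphs, and Section 5 derives the bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 Problem Definition

Table 1: Symbols

| Symbol | Definition |
|---|---|
| $n$ | number of nodes in each graph |
| $W$ | adjacency matrix of the product graph |
| $c$ | decay factor |
| $B$ | bits of accuracy, meaning relative error $2^{-B}$ |
| $v,S,L$ | numbers of variables, nodes and passes of a program |
| $[b]$ | the set $\{0,\dots,b-1\}$ |

Logarithms are binary, and $\tilde O$ hides polylogarithmic factors.

Let $G_1,G_2$ be node-labeled graphs with adjacency matrices $A_1,A_2$. The matrix $W$ is the restriction of $A_1\otimes A_2$ to the pairs of equally labeled nodes. Restrict the starting and ending distributions $p=p_1\otimes p_2$ and $q=q_1\otimes q_2$ in the same way. The kernel is

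$$\mathrm{Ker}(G_1,G_2)=\sum_{t\ge0}c^t\,p^\top W^tq .$$

Fix $\kappa=141$. We call a pair of $n$-node graphs *standard* if:

- both graphs are simple, undirected and unweighted, with degrees at most $2\kappa^2$ and at most $\kappa^2$ labels;
- all four distributions are uniform and $c=1/\kappa$;
- $\|W\|_2\le\kappa-2$, so the series converges at a fixed geometric rate.

For a standard pair, $\mathrm{Ker}=n^{-4}\mathbf 1^\top(I-cW)^{-1}\mathbf 1$. The constants are not optimized.

**Problem 1.** Attributed Graph Kernel Tracking

**Given:** *(1) a standard pair $G_1,G_2$ and an accuracy $B$; (2) a sequence of changes, each to the label of one node, that keep the pair standard.*

**Track:** *$\mathrm{Ker}(G_1,G_2)$ to relative error $2^{-B}$ after each change.*

A tracker has *update time* $U$ if, for some constant $\alpha\ge1$, preprocessing and the first $t$ changes take $O(n^\alpha+tU)$ time. It may be randomized, with each answer correct with probability $2/3$.

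A *branching program* on $v$ Boolean variables is an acyclic graph with a start node. Each terminal node accepts or rejects. Every other node reads one variable and has one outgoing edge for each value. The program *has $L$ passes* if, on every path, the indices of the variables read split into at most $L$ nondecreasing runs. A program with $S$ nodes has $S$ passes, so we always take $L\le S$.

**Hypothesis BP.** *For no $\gamma>0$ can a bounded-error algorithm count, in time $O(2^{(1-\gamma)v})$, the inputs accepted by a branching program with $v$ variables and at most $2^{\gamma v}$ nodes.*

This is a counting form of an assumption of Abboud et al. [1]. By the usual translations into branching programs, it follows from any one of these assumptions:

- CNF formulas $F$ of unrestricted width have no $2^{(1-\gamma)v}|F|^{O(1)}$ satisfiability algorithm.
- The analogous statement holds for bounded fan-in circuits of depth $\gamma v$.
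- The $k$-Orthogonal Vectors conjecture holds for all $k$.

To our knowledge none of these has been refuted. See [16, 27] for recent accounts.

## 3 *Tortoise-D* for Directed Graphs

In this section letters are placed on arcs. An *automaton* is a directed graph with lettered arcs, a source, and a sink that has no outgoing arc. Its arcs can be switched on and off. A *common walk* of two automata is a pair of source-to-sink walks that use only arcs that are on and spell the same word. Let $\phi_\tau$ count the common walks of length $\tau$, and put $\Phi(c)=\sum_\tau\phi_\tau c^\tau$.

### 3.1 The Proposed Reduction

Let $d$ be an even constant, let $b$ be a power of two, and put $R=b^{d/2}$. Write the input of the program as $(w,x,y)$, where $w$ is a bit string and $x,y\in[b]^d$. Each digit stands for $\log b$ variables. The variables are ordered as $w,x_1,y_1,\dots,x_d,y_d$.

Algorithm 1 is a nondeterministic procedure with a tape of only $d$ cells. It never stores both $x$ and $y$.

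---

**Algorithm 1** *Sweep*

**Input:** the program, the string $w$, and a tape $(a_1,\dots,a_d)$ holding $x$

1. Set $h\leftarrow0$, and let $\nu$ be the start node.
2. For $i=1,\dots,L$, and within that for $j=1,\dots,d$:
   - Guess $g\in[b]$ and set $\hat x\leftarrow a_j-(i-1)g$. Abort unless $\hat x\in[b]$.
   - While $\nu$ reads a bit of $w$, $x_j$ or $y_j$, advance $\nu$, using $\hat x$ for $x_j$ and $g$ for $y_j$.
   - Set $a_j\leftarrow a_j+g$ and $h\leftarrow h+g^2$.
3. For $j=1,\dots,d$: guess $g\in[b]$, and set $a_j\leftarrow a_j-Lg$ and $h\leftarrow h-Lg^2$. Abort if $a_j<0$.
4. Succeed if $h=0$ and $\nu$ accepts.

---

A run has $\ell=(L+1)d$ steps, one per guess. The cells stay in $[(L+1)b]$, and $|h|\le Ldb^2$.

**Splitting the tape.** A step that changes cell $j$ from $a$ to $a'$ is given the letter $(j,a,a')$.

A state of the automaton $\mathcal A_2$ records the last $d/2$ cells. If cell $j$ is one of them, the letter $(j,a,a')$ requires its value to be $a$ and changes it to $a'$. Otherwise the letter labels a loop.

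A state of $\mathcal A_1$ records the first $d/2$ cells, the step number, $h$ and $\nu$. Its arcs are the steps of Algorithm 1, with every old value allowed for a cell of $\mathcal A_2$. Only the new value of $\nu$ depends on $w$. We include an arc for every possible new value and switch on the correct one.

**Recording the first and last tape.** Let $X_1,X_2$ be lists of distinct elements of $[b]^{d/2}$, indexed from zero, and put $D=|X_1||X_2|$. A *counter* has two parts.

- In $\mathcal A_1$ it is a path on $|X_1|$ nodes whose arcs have the letter `carry`, with a `tick` loop at each node.
- In $\mathcal A_2$ it is a cycle on $|X_2|$ nodes. The arc returning to the first node has the letter `carry`, and the others have `tick`.

Started at their first nodes, the two parts can move together in only one way. They reach nodes $(i,j)$ at time $i|X_2|+j$ and stop at time $D-1$.

We add an entry counter and an exit counter. The first nodes of the entry counter are the sources. In $\mathcal A_1$, an arc `in` leads from entry node $i$ to the initial state with half tape $X_1[i]$. An arc `out` leads from each successful final state with that half tape to exit node $i$. In $\mathcal A_2$, the state $X_2[j]$ is joined in the same way to entry and exit nodes $j$. Arcs `stop` lead from the last exit nodes to the sinks.

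**Reducing the degrees.** Let $M$ bound the numbers of states, arcs and letters. Put $r=\lceil\log M\rceil$ and

$$\lambda=\max\{3r,\lceil\log(8Db^\ell)\rceil\}.$$

Give each state a binary out-tree with one leaf per outgoing arc and a binary in-tree with one leaf per incoming arc. All leaves have depth $r$, and all tree arcs have letter $0$. Replace each original arc by a path of length $\lambda-2r$ between its two leaves, spelling a binary code of its letter. To switch the original arc, switch the first arc of this path.

The resulting *stretched* automata have two letters, no parallel arcs, and in- and out-degrees at most two. Each original letter has become its own word of length $\lambda$, so their generating function is $\Phi(c^\lambda)$.

### 3.2 Proofs and Analysis

Algorithm 1 may guess differently in different passes. The first lemma shows that it cannot do so and still succeed with its original tape.

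**Lemma 3.1.** *(Correctness of Sweep) The successful runs that start and end with tape $x$ are in bijection with the vectors $y$ for which $(w,x,y)$ is accepted. Each such run follows the program's path on that input.*

*Proof.* Let $y^{(i)}$ be the vector guessed in pass $i$, and let $y$ be the vector guessed in line 3. If the tape returns to $x$, then $\sum_iy^{(i)}=Ly$. Therefore the final value of $h$ is

$$\sum_{i=1}^L\|y^{(i)}\|^2-L\|y\|^2=\sum_{i=1}^L\|y^{(i)}-y\|^2 .$$

Success forces $y^{(i)}=y$ for every $i$. Cell $j$ then holds $x_j+(i-1)y_j$ before pass $i$, so $\hat x=x_j$ and every bit supplied to the program is correct. By the order of the variables, the first $i$ passes complete at least the first $i$ nondecreasing runs of the program's path. Thus $\nu$ ends at the terminal for $(w,x,y)$.

Conversely, if this input is accepted, guessing $y$ throughout gives a successful run that restores the tape. ∎

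**Lemma 3.2.** *(Reading the count) Let $1/c\ge2$ be a fixed integer and put $\tau^*=D+\ell+2$. An approximation of $\Phi(c^\lambda)$ within $c^{\lambda\tau^*}/8$ determines, in nearly linear time, the number of accepted inputs $(w,x,y)$ with the given $w$, with $x\in X_1\times X_2$ and with $y\in[b]^d$.*

*Proof.* A common walk of the unstretched automata corresponds to a successful run whose first and last tapes lie in $X_1\times X_2$. If these tapes have counter times $t$ and $t'$, its length is

$$t+1+\ell+1+(D-1-t')+1=\tau^*+t-t'.$$

By Lemma 3.1, the required count is $\phi_{\tau^*}$.

There are at most $Db^\ell\le c^{-\lambda}/8$ common walks in total. Hence $c^{-\lambda\tau^*}\Phi(c^\lambda)$ is the sum of $\phi_{\tau^*}$, an integer multiple of $c^{-\lambda}$, and a remainder in $[0,1/8]$. Scale the approximation in the same way, round it, and reduce modulo $c^{-\lambda}$. ∎

**Lemma 3.3.** *(Size of Tortoise-D) For every $0<\eta<1$ there are $d$ and $0<\gamma_0\le\eta/2$ such that the following holds for large $R$ and $S\le R^{\gamma_0}$. The stretched automata have size at most $R^{1+\eta}$. They can be built, or switched to a new $w$, in time $O(R^{1+\eta})$. The additive error allowed by Lemma 3.2 is $2^{-O(DL^2\log R)}$.*

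*Proof.* There are $R(L+1)^{d/2}$ half tapes. The other registers and the arcs leaving a state contribute a factor $b^4S^{O(1)}$. The counters add $O(R)$ states. Hence $M\le R^{1+8/d}S^{O(d)}$.

We have $\lambda=O(L\log R)$ and $\tau^*=O(DL)$, which gives the error bound. The stretched size is $O(M\lambda)$, and deciding whether an arc is on takes at most $S$ program steps. Choose $d>16/\eta$, and then take $\gamma_0$ small enough. ∎

**Moving the letters to nodes.** Replace every stretched arc by a directed path with two interior nodes. Label these $(0,1)$ for letter $0$, $(1,0)$ for letter $1$, and $(1,1)$ if the arc is off. Label all other nodes $0$. Let walks start at the sources and end at the sinks.

No arc of $\mathcal A_2$ is off, so the kernel is $\Phi(c^{3\lambda})$. We call this the *two-label pair*. Its in- and out-degrees are at most two, and a switch is one label change.

## 4 *Tortoise-U* for Undirected Graphs

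Simply forgetting directions would let backtracking walks overwrite the digits used in Lemma 3.2. We instead make their contributions cancel exactly.

### 4.1 The Proposed Reduction

Let the stretched automata have state sets $V_1,V_2$, and let $A_{1,a},A_{2,a}$ be their adjacency matrices for the letter $a$. Put $T=\sum_{a\in\{0,1\}}A_{1,a}\otimes A_{2,a}$. If $s$ is the pair of sources and $t$ the pair of sinks, then

$$\Phi(c^\lambda)=e_s^\top(I-cT)^{-1}e_t .$$

We will realize the symmetric matrix $(\kappa I-T)^\top(\kappa I-T)$ inside an undirected product graph.

**Signed permutations.** A bipartite graph of maximum degree two splits into two matchings. Fix such a splitting for each letter, with all arcs on. This writes $T$ as a sum of eight Kronecker products of partial permutation matrices. Hence

$$Z=2\kappa T-T^\top T$$

is a sum of $16\kappa+64=2320$ terms $P\otimes Q$, where $P$ and $Q$ are signed partial permutation matrices. Add 24 zero terms.

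For each $P$, fix a permutation matrix $\Pi$ whose support contains that of $P$ when all arcs are on. Put $P^\pm=P\pm(\Pi-|P|)$, with absolute values taken entrywise, and treat $Q$ likewise. These are signed permutation matrices, and the four products $P^\pm\otimes Q^\pm$ sum to $4P\otimes Q$. We obtain

$$4Z=\sum_{j=1}^JP_j\otimes Q_j,\qquad J=9376,\qquad 2J=\kappa^2-8\kappa-1. \tag{4.1}$$

Switching an arc changes $O(1)$ signs in the matrices $P_j$ and leaves their supports unchanged.

**The graphs.** The *main nodes* of $G_1$ are the elements of $V_1\times\{\pm1\}$, all with one label. For each nonzero entry $P_j(u,u')=\epsilon$ and each sign $\sigma$, join $(u,\sigma)$ to $(u',\epsilon\sigma)$ by a path with two new interior nodes. Label these $(j,1)$ and $(j,2)$ in order. If the endpoints coincide, the path is a triangle. Build $G_2$ from the matrices $Q_j$ in the same way, with the same labels.

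In $G_1$, also include the corresponding path from $(u,\sigma)$ to $(u',-\epsilon\sigma)$. Give its interior nodes a *dead* label that does not occur in $G_2$. A sign change is then eight label changes: first make the two old paths dead, then label the two new ones.

We may pad both graphs to any common size $n$ with isolated nodes whose labels match nothing in the other graph.

### 4.2 Proofs and Analysis

Set $c=1/\kappa$ and $\Gamma=(I-cW)^{-1}$. The product consists of the *main pairs*, together with one path of length three from $m$ to $\pi_j(m)$ for each main pair $m$ and each $j$. Here $\pi_j$ is a permutation of the main pairs, and we write $\Pi_j$ for its matrix.

**Lemma 4.1.** *(Correctness of Tortoise-U) We have $\|W\|_2\le\kappa-3$. Moreover, $\Phi(c^\lambda)$ is a fixed linear combination of the 16 entries $\Gamma(m,m')$ in which $m$ is a signed copy of $s$ and $m'$ is a signed copy of $t$.*

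*Proof.* Every main pair has degree $2J$. Let $\mu>1$ solve $\mu(\mu-1)=2J$. The vector equal to $1$ on main pairs and $1/(\mu-1)$ elsewhere is a positive eigenvector with eigenvalue $\mu$. Thus $\|W\|_2=\mu$. Since $(\kappa-3)(\kappa-4)>2J$, we get $\mu<\kappa-3$.

Eliminate the interior nodes from $I-cW$. By (4.1), the Schur complement on the main pairs is

$$I-\frac{c^2}{1-c^2}\sum_j\bigl(2I+c\Pi_j+c\Pi_j^\top\bigr)=\frac{8\kappa^2I-\sum_j(\Pi_j+\Pi_j^\top)}{\kappa^3-\kappa}. \tag{4.2}$$

Its inverse is the block $\Gamma_0$ of $\Gamma$ on the main pairs.

Define an isometry $E$ by

$$(Ef)\bigl((u_1,\sigma_1),(u_2,\sigma_2)\bigr)=\tfrac12\sigma_1\sigma_2f(u_1,u_2).$$

Then $\Pi_jE=E(P_j\otimes Q_j)$. Both $\Pi_j$ and $P_j\otimes Q_j$ are orthogonal, so the same identity holds for their transposes. On the range of $E$, the numerator on the right of (4.2) therefore acts as

$$8\kappa^2I-4(Z+Z^\top)=8(\kappa I-T)^\top(\kappa I-T).$$

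The sinks have no outgoing arcs, so $T^\top e_t=0$. Consequently

$$(Ee_s)^\top\Gamma_0(Ee_t)=\frac{\kappa^3-\kappa}{8}\,e_s^\top(\kappa I-T)^{-1}(\kappa I-T^\top)^{-1}e_t=\frac{\kappa^2-1}{8\kappa}\,\Phi(c^\lambda).$$

Each of $Ee_s$ and $Ee_t$ has four nonzero entries. ∎

It remains to obtain single entries of $\Gamma$ from uniform distributions.

**Lemma 4.2.** *(Uniform distributions) There are 64 standard pairs whose kernels, known to $B\ge3\log n$ bits, give $\Phi(c^\lambda)$ within $O(n^22^{-B})$ in time $\tilde O(B)$. Before padding, their size is linear in that of the automata. A switch is $O(1)$ label changes in the first graph of each pair.*

*Proof.* Fix one of the 16 choices of $(m,m')$. Attaching a leaf with the same new label to each of the two nodes of $m$ adds exactly one leaf, at $m$, to the product. Another new label does the same at $m'$. We use all four choices of a set $Y\subseteq\{m,m'\}$ at which to attach leaves.

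The new product edges form a matching, so they raise the norm by at most one. There are at most $2J+5$ labels, and degrees are at most $4J+1$. The pairs are thus standard. They remain so during a sign change, because each intermediate product is an induced subgraph of the old or the new one.

Vectors that are constant on the main pairs and constant elsewhere form a $W$-invariant space. So $\Gamma\mathbf 1$ takes a single value $g>0$ on main pairs, a rational number depending only on $\kappa$. Block inversion gives

$$n^4\,\mathrm{Ker}_Y=n^4\,\mathrm{Ker}_\emptyset+(1+cg)^2\,\mathbf 1^\top(I-c^2\Gamma_{Y,Y})^{-1}\mathbf 1 .$$

Put $f=1-c^2\Gamma(m,m)$, $f'=1-c^2\Gamma(m',m')$ and $z=c^2\Gamma(m,m')$. The four kernels determine $1/f$, $1/f'$ and

$$\theta=\frac{f+f'+2z}{ff'-z^2},\qquad\text{so that}\qquad z=\frac{\sqrt{(\theta f-1)(\theta f'-1)}-1}{\theta}.$$

The matrix $\Gamma$ is entrywise nonnegative, and $\|\Gamma\|_2\le\kappa/3$. Hence $f,f'\in[0.99,1]$ and $z\in[0,0.01]$. In this range the radicand is near one, and the formulas increase errors by at most a constant factor. Finally, $n^4\mathrm{Ker}_Y=O(n^2)$. Now apply Lemma 4.1. ∎

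## 5 Tight Bounds

### 5.1 Upper Bounds

The upper bounds use known methods, namely iterative refinement [24] and explicit feature maps [15].

**Theorem 5.1.** *For standard pairs, the kernel can be computed to $B$ bits with $\tilde O(n^2B)$ bit operations, and exactly with $\tilde O(n^4)$. For $B=O(\log n)$, it can be tracked with update time $2^{O(B)}\log^{O(1)}n$.*

*Proof.* Assume that the product is nonempty. Put $K=\kappa I-W$ and $r_0=\mathbf 1$. Given $r_i$, find an integer vector $z_i$ with $\|z_i-2K^{-1}r_i\|_\infty\le1$, and set $r_{i+1}=2r_i-Kz_i$.

Then $\|r_{i+1}\|_\infty\le\|K\|_\infty=O(1)$. So each $z_i$ needs only $O(\log n)$ terms of the Neumann series at $O(\log n)$ bits, which costs $\tilde O(n^2)$. After $k$ rounds,

$$\mathbf 1^\top K^{-1}\mathbf 1=\sum_{i<k}2^{-i-1}\mathbf 1^\top z_i+O(n^22^{-k}).$$

The left side is at least $1/\kappa$, so $k=B+O(\log n)$ suffices. Its denominator divides $\det K\le(2\kappa)^{n^2}$. Continued fractions therefore recover it exactly from $O(n^2)$ bits.

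For tracking, truncating the series at length $O(B)$ gives relative error $2^{-B}$. For each graph, store the number of walks with each label sequence up to that length. Maintain the weighted inner product of the two tables. A label change affects $2^{O(B)}$ walks. ∎

### 5.2 Lower Bounds

We first describe how a tracker counts accepted inputs. Let it have preprocessing exponent $\alpha$, update time $U$ and accuracy $B$. Fix $\eta\le1/20$, and take $d,\gamma_0$ from Lemma 3.3.

Given a program on $v$ variables, let $R$ be the largest power of $2^{d/2}$ that is at most $2^{v/(4\alpha)}$. Suppose that $S\le R^{\gamma_0}$, and pad all graphs to $n=\lceil R^{1+2\eta}\rceil$ nodes. Let $D\le R$ be a power of two.

Respecting the order in Section 3.1, assign $2\log R$ variables to $y$, $\log R$ to the first half of $x$, and $\log D$ to its second half. The unused bits of $x$ are zero and are never read. The remaining variables form $w$, which has $2^v/(R^3D)$ values.

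Let $X_2$ list the $D$ possible second halves of $x$. The list $X_1$ will have one element. We include the `in` and `out` arcs for all $R$ choices of that element and switch on only those of the current choice. This leaves the size bound of Lemma 3.3 intact.

---

**Algorithm 2** *Tortoise*: counting by tracking

1. Build the pairs of Lemma 4.2 and initialize their trackers.
2. For each $w$:
   - Switch $\mathcal A_1$ to $w$.
   - For each first half of $x$, switch on its `in` and `out` arcs, decode the count by Lemmas 4.2 and 3.2, and switch those arcs off.
3. Return the sum of the counts.

---

Every accepted input is counted once. The accuracy needed is $O(DL^2\log R)$ bits. For a randomized tracker we take the median of $O(v)$ independent copies.

Preprocessing costs $\tilde O(2^{v/2})$. Each $w$ causes $O(R^{1+\eta})$ label changes and $R$ decodings. The total time is therefore

$$\tilde O\!\left(2^{v/2}+2^v\,\frac{U+B}{R^{2-\eta}D}\right). \tag{5.1}$$

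**Theorem 5.2.** *(Recomputation is optimal) Assume Hypothesis BP. For every $0<\beta\le1$ and $\delta>0$, Problem 1 with $B=\lceil n^\beta\rceil$ has no tracker with update time $O(n^{2-\delta}B)$. This holds even if $G_2$ never changes and all changes are known in advance.*

*Proof.* We may assume $\delta\le1$. Put $\eta=\min\{\beta/4,\delta/20\}$, and let $D$ be the largest power of two that is at most $R^{\beta-2\eta}$. Since $L^2\le S^2\le R^\eta$, the available accuracy $B\ge R^\beta$ suffices.

With $U=O(n^{2+\beta-\delta})$, the exponent of $R$ in the fraction in (5.1) is at most

$$(1+2\eta)(2+\beta-\delta)-(2-\eta)-(\beta-2\eta)\le9\eta-\delta\le-\delta/2 .$$

We have $R=\Theta(2^{v/(4\alpha)})$. For a small enough $\gamma>0$, Algorithm 2 thus handles every program with at most $2^{\gamma v}$ nodes in time $O(2^{(1-\gamma)v})$. This contradicts the hypothesis. The changes affect only $G_1$ and do not depend on the answers. ∎

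Taking $\beta$ small rules out update time $n^{2-\delta}\log^{O(1)}(1/\varepsilon)$ for relative error $\varepsilon$. Labels are essential here. With one label the walk counts factor, and the kernel can be recomputed in $\tilde O(nB^2)$ time.

**Theorem 5.3.** *(Static and exact computation) Assume Hypothesis BP. For every $0<\beta\le2$ and $\delta>0$, the kernel of a standard pair cannot be computed to $\lceil n^\beta\rceil$ bits in time $O(n^{2+\beta-\delta})$. It cannot be computed exactly, as a fraction, in time $O(n^{4-\delta})$.*

*Proof.* Choose $\eta,R,n,D$ as in the preceding proof, with $\alpha=1$. Now $D\le R^2$. Assign $\log D$ variables in total to $x$, so that $x$ ranges over a product $X_1\times X_2$ of size $D$. For each of the $2^v/(R^2D)$ values of $w$, build the 64 pairs and compute their kernels from scratch. Since

$$(1+2\eta)(2+\beta-\delta)-2-(\beta-2\eta)\le10\eta-\delta,$$

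the total time is $\tilde O(2^vR^{-\delta/2})$, again a contradiction. An exact fraction yields $n^2$ bits by one division, so the second claim follows from the case $\beta=2$. ∎

Both proofs also work with the two-label pair in place of Lemma 4.2. So both lower bounds hold for directed graphs with two labels, in- and out-degrees at most two, and single starting and ending nodes.

The last claim of Theorem 5.1 shows that a quadratic barrier needs $B=\Omega(\log n)$. One already appears at that scale.

**Theorem 5.4.** *(Inverse polynomial error) Suppose there are $\alpha$ and $\delta>0$ such that, for every constant $C$, Problem 1 with error $n^{-C}$ has a tracker with preprocessing exponent $\alpha$ and update time $O(n^{2-\delta})$. Then there is $\gamma>0$ such that, for all constants $k\ge3/\gamma$ and $L$, the $k$-Orthogonal Vectors problem on lists of $N$ vectors in $\{0,1\}^{L\log N}$ can be solved in time $O(N^{(1-\gamma)k})$.*

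*Proof.* The problem asks for one vector from each of $k$ lists such that their coordinatewise product is zero. We may assume that $N$ is a power of two. A program on $v=k\log N$ variables reads the $k$ indices in each of $L$ passes and checks $\log N$ coordinates per pass. It stores a partial index and a partial product, so it has $O(kLN^2)\le2^{\gamma v}$ nodes.

Assume $\delta\le1$, and run Algorithm 2 with $D=1$ and $\eta=\delta/20$. It needs $O(\log n)$ bits, and (5.1) becomes $\tilde O(2^{v/2}+2^vR^{5\eta-\delta})$. The resulting $\gamma$ depends only on $\alpha$ and $\delta$. ∎

### 5.3 An Unconditional Bound

Consider directed graphs whose arc weights are indeterminates, with single starting and ending nodes. Suppose only finitely many walks contribute, so that the kernel is a polynomial in the weights.

A *monotone tracker* may do any computation on the graphs and labels for free. It must produce each kernel from the weights and positive constants by additions and multiplications, and it may reuse all earlier results. Only these operations are counted.

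For bounded degrees, the contributing part of the product is acyclic and has $O(n^2)$ arcs. Recomputation therefore takes $O(n^2)$ operations.

**Theorem 5.5.** *For every $\delta>0$, no monotone tracker has polynomial preprocessing and update time $O(n^{2-\delta})$. This holds with two labels and with in- and out-degrees at most two.*

*Proof.* Assume $\delta\le1$, and put $\eta=\delta/20$ and $D=1$. Let $k$ be a large constant, let $v$ be a large multiple of $k$, and put $Q=2^{v/k}$. Regard an input $z\in\{0,1\}^v$ as a polynomial of degree less than $k$ over $\mathbb F_Q$. Fix distinct points $t_1,\dots,t_{3k}\in\mathbb F_Q$ and define, in indeterminates $\xi_{i,a}$,

$$\mu_z=\prod_{i=1}^{3k}\xi_{i,z(t_i)},\qquad F=\sum_z\mu_z .$$

*A fast tracker gives a small circuit for $F$.* Take a program that evaluates $z(t_1),\dots,z(t_{3k})$ in turn and always accepts. Each evaluation reads all $v$ bits in order. The nodes store a partial sum and the most recent completed value. This needs $O(kvQ^2)\le R^{\gamma_0}$ nodes when $k$ is large.

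One step of Algorithm 1 reads only one digit of $y$, so it completes at most one evaluation. If an arc of $\mathcal A_1$ completes evaluation $i$ with value $a$, put the weight $\xi_{i,a}$ on one arc of its replacement path in the two-label pair. Give every other arc weight $1$.

Now perform the switches of Algorithm 2. Since $D=1$, every common walk has the same length and restores its tape. By Lemma 3.1, the kernel for $(w,x)$ is a fixed positive multiple of $\sum_y\mu_{(w,x,y)}$. Adding these outputs gives a monotone circuit for $F$ with

$$O\bigl(2^{v/2}+2^vR^{5\eta-\delta}\bigr)=o(2^v)$$

gates.

*Every monotone circuit for $F$ has at least $2^v$ gates.* For each $z$, fix a derivation tree of $\mu_z$, taking one input at each addition and both inputs at each multiplication. Descend from the root, always to a child of largest degree, until the degree is at most $2k$. It is then greater than $k$. Let $g_z$ be the gate reached. We obtain $\mu_z=\psi_z\chi_z$, where $\psi_z$ is derived at $g_z$ and both factors have degree at least $k$.

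Suppose $g_z=g_{z'}$. Nothing cancels in the circuit, so exchanging subtrees shows that $\psi_{z'}\chi_z$ is a monomial $\mu_{z''}$ of $F$. The polynomial $z''$ agrees with each of $z$ and $z'$ at $k$ or more points. Hence $z=z''=z'$. The $2^v$ gates $g_z$ are therefore distinct, a contradiction. ∎

## 6 Related Work

We review (a) graph kernels, (b) dynamic graph algorithms and (c) the sources of our techniques.

**Graph Kernel.** The product graph formulation is due to Gärtner, Flach and Wrobel [8]. Vishwanathan et al. [22] gave iterative methods and, for unlabeled graphs, a method using $O(n^3)$ arithmetic operations. Theorem 5.3 concerns labeled graphs and counts bit operations. Low rank approximation [13] underlies *Cheetah* [17], and recent sampling methods avoid building the product [7, 11]. None of these approximations claims high accuracy in subquadratic time on arbitrary labeled graphs.

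The closest earlier hardness results concern intersections of automata [14, 25]. Dividing the variables of a formula between two automata gives a static quadratic bound, as presented in [10]. We know of no earlier superlinear bound per update for kernel tracking, and of no earlier superquadratic bound for the exact kernel of sparse graphs.

**Dynamic Graph Algorithms.** Inverses [6] and characteristic polynomials of generic matrices [5] can be maintained under entry changes in time subquadratic in the dimension. Our product has dimension up to $n^2$, and one label affects up to $n$ of its rows. Peng et al. [20] maintain random walk quantities on a single rapidly mixing graph. Ancona et al. [3] prove conditional optimality of recomputation for several distance problems, and derive dynamic hardness from cycle detection. Lincoln, Vassilevska Williams and Williams [18] encode search problems as cycles in sparse graphs.

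**Techniques.** The convexity in Lemma 3.1 goes back to Behrend [4], and Alon [2] used it for equations with many terms. Vrana and Christandl [23] used related quadratic constraints to show that a cycle of tensors can share twice as many bits as one link carries. Recording a starting node in the length of a walk follows Potechin and Shallit [21]. Removing signs by a double cover is Gremban's device [9]. The second half of the proof of Theorem 5.5 is a classical monotone circuit argument (see [12]), applied to the designs of Nisan and Wigderson [19].

## 7 Conclusion

We have determined the worst-case cost of accurate kernel tracking under attribute changes on sparse graphs.

1. **Tracking.** Under Hypothesis BP, a label change costs $n^{2\pm o(1)}B$ for $B=n^\beta$ with $0<\beta\le1$, as does recomputation.
2. **Exact Computation.** Under the same hypothesis, the exact kernel costs $n^{4\pm o(1)}$ bit operations.
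3. **An Unconditional Bound.** Monotone tracking costs $n^{2\pm o(1)}$ operations per change.

Under these bounds, a substantially faster tracker must accept lower accuracy or exploit additional structure, such as the low rank used by *Cheetah*. Two questions remain open. The cost of tracking the exact value lies between $n^{3-o(1)}$, under Hypothesis BP, and $\tilde O(n^4)$. For dense graphs, we do not know whether tracking can beat recomputation by fast matrix multiplication.
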